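\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathcal G}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the overshoot of subgradient projectors of norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A subgradient projector moves a point closer to the solution set, but it may increase the value of the function. Bauschke, Wang, Wang and Xu proved that no increase occurs on the real line, nor for $|x_1|^p+|x_2|^p$ in the plane.

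We determine how far these results extend to equivalent norms on a Hilbert space and to their powers, when all subgradients are admitted. The largest factor by which one step multiplies a norm of distortion $\kappa$ always lies between $\kappa/2-1$ and $(\kappa+1)/2$. No increase occurs if $\kappa\le\sqrt2$, an increase does occur if $\kappa>\kappa_*\approx3.4448$, and both thresholds are optimal in every dimension at least two. On $\RR^n$, with the best choice of inner product, the worst factor over all norms is exactly $2-2/n$ for $2\le n\le4$ and $(1+\sqrt n)/2$ for $n\ge4$. The largest dimension in which $\sum_i|x_i|^p$ never increases is $2$ for $p$ near $1$, and it is asymptotic to $16p^2$ as $p\to\infty$.
\end{abstract}

\noindent\textbf{Keywords:} Banach--Mazur distance, decreasing property, Polyak step size, preconditioning, subgradient projector.

\section{Introduction}

Our setting is the following:
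\begin{equation}
\boxed{\text{$X$ is a real Hilbert space with $\dim X\ge2$.}}
\end{equation}
Let $g\colon X\to\RR$ be continuous and convex, with a nonpositive value. Its \emph{subgradient projector}, with all subgradients admitted, is
\begin{equation}
\GG_gx=\Big\{x-\frac{g(x)}{\|s\|^2}\,s~\Big|~s\in\partial g(x)\Big\}
\quad\text{if $g(x)>0$,}
\end{equation}
and $\GG_gx=\{x\}$ otherwise. Put
\begin{equation}
\Lambda(g)=\sup\menge{g(y)/g(x)}{g(x)>0,\ y\in\GG_gx}.
\end{equation}
In the terminology of \cite{BWWX}, $g$ has the \emph{decreasing property} when $\Lambda(g)\le1$. We mostly consider $g=N^p$, where
\begin{equation}
\boxed{\text{$N$ is an equivalent norm on $X$,\quad $p\ge1$,\quad and\quad $\lambda=1/p$.}}
\end{equation}
The two quantities to be compared are the \emph{overshoot} and the \emph{distortion},
\begin{equation}
\boxed{\omega_p(N)=\Lambda(N^p)^{1/p}
\qquad\text{and}\qquad
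\kappa(N)=\frac{\sup_{\|x\|=1}N(x)}{\inf_{\|x\|=1}N(x)}.}
\end{equation}

Iterating $\GG_g$ gives Polyak's method \cite{Polyak}; the operator itself is studied in \cite{BWWX}, \cite{BWWX2} and \cite{Pauwels}. Our starting point is the work of Bauschke, Wang, Wang and Xu.\footnote{Statement numbers in \cite{BWWX} refer to the arXiv version of March 2014.} They established the decreasing property for every $g$ on $\RR$ \cite[Corollary~9.3]{BWWX} and for $|x_1|^p+|x_2|^p$ on $\RR^2$ \cite[Example~9.5 and Proposition~10.1]{BWWX}. They also gave one norm on $\RR^2$ without it \cite[Example~9.4]{BWWX}. When $N^2$ is a quadratic form, Kantorovich's inequality gives $\omega_1(N)=(\kappa-1/\kappa)/2$, where $\kappa=\kappa(N)$. Later work on Polyak's method treats last iterates in terms of a Lipschitz constant and the initial distance \cite{ZG}, as well as preconditioned and non-Euclidean steps \cite{AXKT}, \cite{KDPT}. We know of no earlier lower bound on the overshoot that applies to every norm or to every preconditioner.

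\emph{Our purpose is to find the exact limits of the decreasing property for powers of norms. We show that $\omega_1(N)$ differs from $\kappa(N)/2$ by at most $1$. For all $p\ge1$ and $\beta\ge1$, we compute the largest distortion compatible with $\omega_p(N)\le\beta$ and construct a norm attaining it. We also compute the worst overshoot on $\RR^n$ under an optimal inner product. In particular, every norm on $\RR^2$ has the decreasing property for some inner product, while the $\ell_1$ norm on $\RR^3$ has it for none.}

Section~\ref{s:prelim} contains three tools. Overshoot and distortion are compared in Section~\ref{s:compare}, and the extremal norms are built in Section~\ref{s:extremal}. Section~\ref{s:metric} deals with changes of the inner product, and Section~\ref{s:other} with functions that are not powers of norms. In Section~\ref{s:lp} we return to $\sum_i|x_i|^p$.

We write $B$ for the closed unit ball of $X$, $K$ for that of $N$, and $\sigma(s)=\sup_{x\in K}\scal xs$ for the dual norm. Then $\kappa(N)=R/r$, where $R=\sup_{x\in K}\|x\|$ and where $r=\inf_{\|w\|=1}\sigma(w)$ is the largest number with $rB\subseteq K$. Multiplying $N$ by a positive constant changes neither $\kappa(N)$ nor $\omega_p(N)$.

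\section{Preliminary results}\label{s:prelim}

We first express the overshoot through the outer normals of $K$. Set
\begin{equation}
\Pi=\menge{(x,s)\in K\times(X\smallsetminus\{0\})}{\scal xs=\sigma(s)}
\quad\text{and}\quad
T(x,s)=x-\lambda\frac{\sigma(s)}{\|s\|^2}\,s.
\end{equation}

\begin{lemma}\label{l:pairs}
Every $s\ne0$ belongs to a pair $(x,s)\in\Pi$, and every such pair has $N(x)=1$. If $N(x)=1$, then $\GG_{N^p}x=\menge{T(x,s)}{(x,s)\in\Pi}$. Consequently,
\begin{equation}
\omega_p(N)=\sup_{(x,s)\in\Pi}N\big(T(x,s)\big).
\end{equation}
\end{lemma}
\begin{proof}
The first sentence follows from the weak compactness of $K$ and from $\scal xs\le N(x)\sigma(s)$. If $N(x)=1$, then $\partial N^p(x)=p\,\partial N(x)=\menge{ps}{\scal xs=\sigma(s)=1}$. The subgradient $ps$ produces the point $T(x,s)$, which is unchanged by positive scaling of $s$. Finally, $\GG_{N^p}$ is positively homogeneous.
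\end{proof}

The next lemma lets us build all extremal examples in the plane.

\begin{lemma}[norms of revolution]\label{l:rotate}
Let $\nu$ be a norm on the Euclidean plane with $\nu(\xi,\eta)=\nu(|\xi|,|\eta|)$, and let $w\in X$ be a unit vector. For $x'\perp w$ and $\eta\in\RR$, set $N(x'+\eta w)=\nu(\|x'\|,\eta)$. Then $N$ is an equivalent norm, $\kappa(N)=\kappa(\nu)$, and $\omega_p(N)=\omega_p(\nu)$.
\end{lemma}
\begin{proof}
Since $\nu$ is nondecreasing in $|\xi|$, $N$ is a norm, and clearly $\kappa(N)=\kappa(\nu)$. Its dual norm is $\sigma(s'+\tau w)=\sigma_\nu(\|s'\|,\tau)$ for $s'\perp w$, where $\sigma_\nu$ is dual to $\nu$. For each unit vector $v\perp w$, the map $(\xi,\eta)\mapsto\xi v+\eta w$ preserves the inner product, the norm and the dual norm. It therefore sends pairs for $\nu$ to pairs for $N$, and it commutes with $T$.

It remains to see that every pair $(x,s)=(x'+\eta w,s'+\tau w)\in\Pi$ arises in this way. We have
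\[
\sigma(s)=\scal{x'}{s'}+\eta\tau\le\|x'\|\|s'\|+\eta\tau\le\sigma_\nu(\|s'\|,\tau)=\sigma(s).
\]
Equality in Cauchy--Schwarz shows that $x'$ and $s'$ are multiples of one unit vector $v\perp w$.
\end{proof}

\begin{lemma}[lower semicontinuity]\label{l:lsc}
Let $g,g_1,g_2,\ldots\colon\RR^n\to\RR$ be convex, each with a nonpositive value, and suppose that $g_j\to g$ pointwise. Then $\Lambda(g)\le\liminf_j\Lambda(g_j)$.
\end{lemma}
\begin{proof}
The convergence is uniform on compact sets \cite[Theorem~10.8]{Rock}. Let $g(x)>0$ and $s\in\partial g(x)$; note that $s\ne0$. Let $x_j$ minimize $\varphi_j=g_j-\scal s\cdot+\|\cdot-x\|^2$. On the sphere of radius $\varepsilon$ about $x$, the limit $\varphi$ of $(\varphi_j)$ is at least $\varphi(x)+\varepsilon^2$. By convexity, $\|x_j-x\|<\varepsilon$ for large $j$. Hence $x_j\to x$, and the subgradients $s_j=s-2(x_j-x)\in\partial g_j(x_j)$ tend to $s$. The ratio in the definition of $\Lambda(g_j)$ at $(x_j,s_j)$ thus tends to the ratio for $g$ at $(x,s)$.
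\end{proof}

\section{Overshoot vs distortion}\label{s:compare}

Define
\begin{equation}
\Omega(t)=\begin{cases}2-2/t^2,&\text{if $\sqrt2\le t\le2$;}\\ (1+t)/2,&\text{if $t\ge2$.}\end{cases}
\end{equation}

\begin{theorem}\label{t:compare}
We have
\begin{equation}\label{e:twosided}
\frac{\kappa(N)}{2p}-1\le\omega_p(N)\le1+\frac{\kappa(N)-1}{2p}.
\end{equation}
Moreover, if $t\ge\max\{\kappa(N),\sqrt2\}$, then
\begin{equation}\label{e:upper}
\omega_p(N)\le1+\frac{\Omega(t)-1}{p}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Let $t\ge\kappa(N)$, and scale $N$ so that $B\subseteq K\subseteq tB$. Then $N\le\|\cdot\|$. Take $(x,u)\in\Pi$ with $\|u\|=1$, and put $h=\scal xu=\sigma(u)\ge1$ and $y=x-hu$. For $\tau\in[0,\frac12]$, the orthogonal decomposition $y-\tau x=(1-\tau)y-\tau hu$ gives
\[
\|y-\tau x\|^2=(1-\tau)^2\|x\|^2-(1-2\tau)h^2.
\]
Therefore
\[
N(y)\le\tau+\|y-\tau x\|\le\tau+\sqrt{(1-\tau)^2t^2-(1-2\tau)}.
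\]
The choice $\tau=\frac12$ yields $N(y)\le(1+t)/2$. If $\sqrt2\le t\le2$, the choice $\tau=1-2/t^2$ yields $N(y)\le2-2/t^2$. Since $T(x,u)=(1-\lambda)x+\lambda y$, both upper bounds follow from Lemma~\ref{l:pairs}.

\emph{Lower bound.} Let $z\in K\smallsetminus\{0\}$ and $\|w\|=1$. Changing the sign of $z$ if needed, assume that $\scal zw\ge0$. Let $u$ be the unit vector in the direction of $z/\|z\|+w$, and choose $(x,u)\in\Pi$. Then $\lambda\sigma(u)u=x-T(x,u)$ lies in $(1+\omega_p(N))K$. Hence
\[
\big(1+\omega_p(N)\big)\sigma(w)\ge\lambda\sigma(u)\scal uw\ge\lambda\scal zu\scal uw
=\frac\lambda2\big(\|z\|+\scal zw\big)\ge\frac\lambda2\|z\|.
\]
Take the supremum over $z$ and the infimum over $w$.
\end{proof}

\begin{example}\label{ex:rhombus}
For every $t\ge\sqrt2$, there is a norm on $X$ of distortion $t$ for which \eqref{e:upper} is an equality for all $p\ge1$.
\end{example}
\begin{proof}
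By Lemma~\ref{l:rotate}, we may work in the plane. The norm $\nu(\xi,\eta)=(|\xi|+\sqrt{t^2-1}\,|\eta|)/t$ has distortion $t$. Let $x=(t,0)$ and $s=(1,m)$, where $0\le m\le\sqrt{t^2-1}$. Then $(x,s)\in\Pi$ and
\[
\nu\big(T(x,s)\big)=1+\lambda\,\frac{m\sqrt{t^2-1}-1}{1+m^2}.
\]
Take $m=\sqrt{t^2-1}$ if $t\le2$, and $m=\sqrt{(t+1)/(t-1)}$ if $t\ge2$.
\end{proof}

\begin{remark}
The choice $\tau=\frac12$ is the reflection argument behind Buzano's inequality \cite{Buzano}, and the bisector $u$ is its equality case. The proof of the lower bound controls $\sigma(u)N(u)$, which is the $N$-operator norm of the orthogonal projector onto $\RR u$. Gowers and Wyczesany \cite[Section~2]{GW} showed that a norm on $\RR^n$ is almost Euclidean when all these operator norms are close to $1$.
\end{remark}

\section{The largest distortion for a given overshoot}\label{s:extremal}

We now replace the lower bound in \eqref{e:twosided} by an exact one, for overshoot levels of at least $1$. In this section,
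\begin{equation}
\boxed{\beta\ge1,\qquad b=1+\beta,\qquad a=\frac2\lambda\sqrt{b(b-\lambda)},\qquad \mu=\sqrt{\frac b{b-\lambda}}.}
\end{equation}
Note that $\mu>1$, that $a\ge2\sqrt{b\beta}\ge b$, that $1+a^2=(2pb-1)^2$, and that
\begin{equation}\label{e:square}
(\forall m\in\RR)\quad b(1+m^2)-\lambda m(a+m)=(b-\lambda)(m-\mu)^2.
\end{equation}
Let $H\colon[0,\mu]\to\RR$ be the solution of
\begin{equation}\label{e:ode}
H'(m)=\frac{\lambda mH(m)}{1+m^2}-\beta,\qquad H(\mu)=a+\mu.
\end{equation}
With $\rho(m)=(1+m^2)^{-\lambda/2}$, the differential equation reads $(\rho H)'=-\beta\rho$. The constant we are after is
\begin{equation}
\boxed{k(p,\beta)=\min_{[0,\mu]}H
=\min_{0\le m\le\mu}\frac1{\rho(m)}\Big((a+\mu)\rho(\mu)+\beta\int_m^\mu\rho(t)\,dt\Big).}
\end{equation}

\begin{lemma}\label{l:H}
Write $k=k(p,\beta)$.
\begin{enumerate}
\item Let $h$ be Lipschitz on $[0,\mu]$, with $h(\mu)\le a+\mu$ and $h'(m)\ge\lambda mh(m)/(1+m^2)-\beta$ almost everywhere. Then $h\le H$.
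\item $H(m)\ge a+m$ on $[0,\mu]$, $H'(\mu)=1$, and $H''>0$ on $\left]0,\mu\right[$.
\item $H$ has a unique minimizer $m_0$, and $0<m_0<1$.
\item The curve $c(m)=\big(H(m)-mH'(m),H'(m)\big)$, $m\in[m_0,\mu]$, runs from $(k,0)$ to $(a,1)$ within $[a,k]\times[0,1]$, and $\|c(m)\|$ is strictly decreasing.
\item $2pb-1<k<2pb$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The Lipschitz function $\rho\cdot(h-H)$ has a nonnegative derivative almost everywhere and is nonpositive at $\mu$.

(ii): By \eqref{e:square}, item (i) applies to $h(m)=a+m$, and
\begin{equation}\label{e:mu}
a+\mu=\frac{b(1+\mu^2)}{\lambda\mu}.
\end{equation}
This gives the first two claims. Put $D(m)=1-(1-\lambda)m^2$. Differentiating \eqref{e:ode}, we get
\[
H''(m)=\frac{\lambda}{(1+m^2)^2}\Big(D(m)H(m)-\beta m(1+m^2)\Big).
\]
On $[0,\mu]$ we have $D(m)\ge D(\mu)=\lambda\beta\mu^2/b>0$. Thus, for $0<m<\mu$,
\[
\frac{D(m)H(m)}m\ge D(\mu)\frac{a+m}m>D(\mu)\frac{a+\mu}\mu=\beta(1+\mu^2)>\beta(1+m^2).
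\]

(iii): $H$ is strictly convex, $H'(0)=-\beta<0$, and $H'(1)>\lambda a/2-\beta\ge\sqrt{b\beta}-\beta>0$.

(iv): The endpoints come from $H'(m_0)=0$ and $H'(\mu)=1$. Since $c'(m)=H''(m)(-m,1)$, both coordinates are monotone. For $m<\mu$, \eqref{e:ode} gives
\[
\scal{c(m)}{c'(m)}=-H''(m)\big((1-\lambda)mH(m)+\beta(1+m^2)\big)<0.
\]

(v): By (iv), $k>\sqrt{1+a^2}=2pb-1$. Also, $\lambda H(1)/2-\beta=H'(1)<H'(\mu)=1$, so $k\le H(1)<2pb$.
\end{proof}

\begin{theorem}\label{t:extremal}
Let $p\ge1$ and $\beta\ge1$.
\begin{enumerate}
\item If $\omega_p(N)\le\beta$, then $\kappa(N)\le k(p,\beta)$. In addition, $\|x\|\le(2pb-1)\sigma(u)$ whenever $(x,u)\in\Pi$ and $\|u\|=1$.
\item There is an equivalent norm $N$ on $X$ with $\omega_p(N)=\beta$ and $\kappa(N)=k(p,\beta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Let $z\in K$ and $\|w\|=1$. We claim that $\|z\|\le k\sigma(w)$. After scaling $K$ and possibly changing the sign of $w$, we have $\sigma(w)=1$ and $z=\xi v+\eta w$, where $v\perp w$ is a unit vector, $\xi\ge0$ and $0\le\eta\le1$.

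The function $h(m)=\sigma(v+mw)$ is convex and $1$-Lipschitz. Given $m$, choose $x$ with $(x,v+mw)\in\Pi$. Then $\scal xw\in\partial h(m)$ and $\scal xw\le1$. Since $T(x,v+mw)\in\beta K$,
\begin{equation}\label{e:strip}
-\beta\le\scal{T(x,v+mw)}{w}=\scal xw-\frac{\lambda mh(m)}{1+m^2}.
\end{equation}
At $m=\mu$, this and \eqref{e:mu} give $h(\mu)\le a+\mu$. Wherever $h$ is differentiable, \eqref{e:strip} is the differential inequality of Lemma~\ref{l:H}(i). Hence $h\le H$ on $[0,\mu]$.

Now pick $m\in[m_0,\mu]$ with $H'(m)=\eta$. From $\xi+m\eta\le h(m)\le H(m)$ we get $0\le\xi\le H(m)-mH'(m)$. Thus $\|z\|\le\|c(m)\|\le k$. This proves the claim, and so $R\le kr$. If $(z,w)\in\Pi$, then $\eta=1$ and $m=\mu$, whence $\|z\|\le\|c(\mu)\|=2pb-1$.

(ii): By Lemma~\ref{l:rotate}, we may assume that $X=\RR^2$. Let $K$ be the convex hull of the curve $c$ and its images under sign changes of the coordinates, and let $N$ be the norm with unit ball $K$. By Lemma~\ref{l:H}(iv),
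\[
B\subseteq Q:=[-a,a]\times[-1,1]\subseteq K\subseteq kB\cap\big(\RR\times[-1,1]\big)
\quad\text{and}\quad(k,0)\in K.
\]
Hence $r=1$, $R=k$ and $\kappa(N)=k$.

Let $\widehat H\colon\RR\to\RR$ be the even function equal to $k$ on $[0,m_0]$, to $H$ on $[m_0,\mu]$, and to $a+m$ for $m\ge\mu$. It is convex and differentiable. For $m\ge0$ and $t\in[m_0,\mu]$,
\[
\scal{c(t)}{(1,m)}=\widehat H(t)+\widehat H'(t)(m-t)\le\widehat H(m),
\]
with equality when $t$ is the point of $[m_0,\mu]$ nearest to $m$. So $\sigma(1,m)=\widehat H(m)$ for $m\ge0$, and by symmetry for all $m$. Consequently, $(x,(1,m))\in\Pi$ forces $x=\big(\widehat H(m)-m\widehat H'(m),\widehat H'(m)\big)$.

We check that $T=T(x,s)$ lies in $[-a,a]\times[-\beta,\beta]$ for every $(x,s)\in\Pi$. By symmetry and scaling of $s$, four cases suffice.

\emph{Case 1: $s=(0,1)$.} Here $x=(\xi,1)$ with $|\xi|+\mu\le\widehat H(\mu)=a+\mu$, and $T=(\xi,1-\lambda)$.

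\emph{Case 2: $s=(1,m)$ with $m\ge\mu$.} Here $x=(a,1)$ and $T=(a-\delta,1-m\delta)$, where $\delta=\lambda(a+m)/(1+m^2)$. By \eqref{e:square}, $0\le\delta\le m\delta\le b\le a$. Hence $T\in[0,a]\times[-\beta,1]$.

\emph{Case 3: $s=(1,m)$ with $m_0\le m\le\mu$.} Here $x=c(m)$, and \eqref{e:ode} gives
\[
T=\big((1-\lambda)H(m)+\beta m,\,-\beta\big).
\]
The first coordinate is positive and increasing in $m$. At $m=\mu$ it is at most $a$, by Case~2.

\emph{Case 4: $s=(1,m)$ with $0\le m\le m_0$.} Here $x=(k,0)$ and
\[
T=\Big(k-\frac{\lambda k}{1+m^2},\,-\frac{\lambda km}{1+m^2}\Big).
\]
Since $m_0<1$, both coordinates increase in absolute value with $m$. The endpoint $m=m_0$ is covered by Case~3.

Thus $T\in\beta Q\subseteq\beta K$ in all cases, and $\omega_p(N)\le\beta$. Equality holds because the second coordinate in Case~3 is $-\beta$, while $K\subseteq\RR\times[-1,1]$.
\end{proof}

For $p=\beta=1$, the constant is
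\begin{equation}
\kappa_*=k(1,1)=\min_{0\le m\le\sqrt2}\sqrt{1+m^2}\,\big(\sqrt6+\arsinh\sqrt2-\arsinh m\big)\approx3.4448.
\end{equation}

\begin{corollary}[the decreasing property]\label{c:decrease}
The following hold, and none of the three bounds can be improved, for any $X$ and any $p\ge1$.
\begin{enumerate}
\item If $\kappa(N)\le\sqrt2$, then $N^p$ has the decreasing property.
\item If $N^p$ has the decreasing property, then $\kappa(N)\le k(p,1)$.
\item If $N^p$ has the decreasing property, then
\[
(\forall x\in X)(\forall y\in\GG_{N^p}x)\quad
\|y\|^2\le\Big(1-\frac{2p-1}{p^2(4p-1)^2}\Big)\|x\|^2.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(i): Use \eqref{e:upper} and $\Omega(\sqrt2)=1$. Optimality follows from Example~\ref{ex:rhombus}, as $\Omega(t)>1$ for $t>\sqrt2$.

(ii): This is Theorem~\ref{t:extremal} with $\beta=1$.

(iii): If $(x,u)\in\Pi$ and $\|u\|=1$, then $\|T(x,u)\|^2=\|x\|^2-\lambda(2-\lambda)\sigma(u)^2$. Moreover, $\sigma(u)\ge\|x\|/(4p-1)$ by Theorem~\ref{t:extremal}(i). Equality holds for the extremal norm at $x=(a,1)$ and $u=(0,1)$.
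\end{proof}

In particular, if Polyak's method never increases an equivalent norm, then each of its steps multiplies the distance to the solution by at most $\sqrt8/3$, whatever the dimension.

\section{Changing the inner product}\label{s:metric}

In this section, $X=\RR^n$ and $M$ is a symmetric positive definite matrix. With respect to the inner product $\scal x{M^{-1}y}$, a subgradient $s$ becomes $Ms$, and the step becomes
\begin{equation}\label{e:precond}
x\mapsto x-g(x)\frac{Ms}{\scal s{Ms}}.
\end{equation}
Write $\Lambda(g;M)$, $\omega_p(N;M)$ and $\kappa(N;M)$ for the resulting quantities. The number $d(N)=\inf_M\kappa(N;M)$ is the Banach--Mazur distance from $(\RR^n,N)$ to Euclidean space. Theorem~\ref{t:compare} applies to each inner product, so every norm satisfies
\begin{equation}
\frac{d(N)}2-1\le\inf_M\omega_1(N;M)\le\frac{d(N)+1}2.
\end{equation}
For the worst norm, we can give the exact value.

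\begin{fact}[John]\label{f:john}
{\rm(See \cite{John}.)} For every norm $N$ on $\RR^n$, there is $M$ with $\kappa(N;M)\le\sqrt n$.
\end{fact}

The next proof averages over a symmetry group, a standard device in the study of Banach--Mazur distances; see \cite{TJ}.

\begin{lemma}\label{l:average}
If $N$ is invariant under signed permutations of the coordinates, then $\omega_p(N;M)\ge\omega_p(N;\Id)$ for every $M$.
\end{lemma}
\begin{proof}
Let $\gamma=\omega_p(N;M)$, and form $\Pi$ and $\sigma$ with the standard inner product. By \eqref{e:precond}, a positive definite matrix $A$ satisfies $\omega_p(N;A)\le\gamma$ if and only if
\[
(\forall(x,s)\in\Pi)\quad N\big(\scal s{As}x-\lambda\sigma(s)As\big)\le\gamma\scal s{As}.
\]
The left side is convex in $A$ and the right side is linear, so these matrices form a convex set. For a signed permutation matrix $U$, this set is invariant under $A\mapsto U^{\mathsf T}AU$, because $U$ preserves $N$, $\sigma$ and $\Pi$. The set therefore contains the average of the matrices $U^{\mathsf T}MU$, which is $(\operatorname{tr}M/n)\Id$.
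\end{proof}

\begin{theorem}\label{t:minimax}
Let $n\ge2$ and $p\ge1$. Then, with the maximum taken over all norms on $\RR^n$,
\begin{equation}
\max_N\,\inf_M\,\omega_p(N;M)=
\begin{cases}
1+\dfrac{n-2}{pn},&\text{if $n\le4$;}\\[3mm]
1+\dfrac{\sqrt n-1}{2p},&\text{if $n\ge4$.}
\end{cases}
\end{equation}
The maximum is attained by the $\ell_1$ norm.
\end{theorem}
\begin{proof}
The right side equals $1+(\Omega(\sqrt n)-1)/p$. So ``$\le$'' follows from Fact~\ref{f:john} and \eqref{e:upper}.

Now let $N=\|\cdot\|_1$. By Lemma~\ref{l:average}, only $M=\Id$ needs to be considered. Take $x=(1,0,\ldots,0)$ and $s=(1,t,\ldots,t)$, where $0\le t\le1$. Then $(x,s)\in\Pi$ and
\[
\|T(x,s)\|_1=1+\lambda\,\frac{(n-1)t-1}{1+(n-1)t^2}.
\]
Choose $t=1$ if $n\le4$, and $t=1/(\sqrt n-1)$ if $n\ge4$.
\end{proof}

\begin{corollary}\label{c:plane}
For every norm $N$ on $\RR^2$, there is an inner product for which all powers $N^p$, $p\ge1$, have the decreasing property. If $n\ge3$, then no such power of the $\ell_1$ norm on $\RR^n$ has the decreasing property for any inner product.
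\end{corollary}
\begin{proof}
For the first claim, combine Fact~\ref{f:john} with Corollary~\ref{c:decrease}(i). The second follows from Theorem~\ref{t:minimax}.
\end{proof}

\begin{remark}[the role of the selection]
Our lower bounds can fail for one favourable selection of subgradients. For instance, if we always select a signed coordinate vector for the $\ell_\infty$ norm on $\RR^n$, then this norm never increases, although its distortion is $\sqrt n$.

Nevertheless, the constants $k(p,\beta)$ and those of Theorem~\ref{t:minimax} remain optimal, as suprema, among norms that are G\^ateaux differentiable away from $0$, where there is no selection to make. For Theorem~\ref{t:minimax}, apply Lemmas~\ref{l:lsc} and~\ref{l:average} to $\|\cdot\|_q^p$ as $q\downarrow1$. For $k(p,\beta)$, replace the extremal ball $K$ by $K+\varepsilon B$. This set has a unique unit normal at each boundary point, and its distortion is $(k+\varepsilon)/(1+\varepsilon)$. Its pairs with $\|u\|=1$ are $(x+\varepsilon u,u)$ with $(x,u)\in\Pi$, and they are sent to $T(x,u)+\varepsilon(1-\lambda)u\in\beta(K+\varepsilon B)$.
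\end{remark}

\section{Other convex functions}\label{s:other}

The lower bounds carry over to every convex function on $\RR^n$ whose leading term at a zero is a power of a norm.

\begin{corollary}
Let $g\colon\RR^n\to\RR$ be convex with $g(z)=0$. Suppose that $t^{-p}g(z+tx)\to N^p(x)$ for every $x$ as $t\downarrow0$. Then $\Lambda(g)\ge\omega_p(N)^p$. In particular, $g$ lacks the decreasing property if $\kappa(N)>k(p,1)$.
\end{corollary}
\begin{proof}
The function $g_t(x)=t^{-p}g(z+tx)$ satisfies $z+t\,\GG_{g_t}x=\GG_g(z+tx)$; cf.\ \cite[Proposition~3.1]{BWWX}. Hence $\Lambda(g_t)=\Lambda(g)$. Now apply Lemma~\ref{l:lsc} and Corollary~\ref{c:decrease}(ii).
\end{proof}

By contrast, the planar statement of Corollary~\ref{c:plane} needs both the symmetry and the homogeneity of $N$.

\begin{example}[lack of symmetry]
Let $\varepsilon>0$ and $g(x)=\max\{x_1,x_2,-\varepsilon(x_1+x_2)\}$ on $\RR^2$. Then $g$ is sublinear and positive away from $0$, yet $\Lambda(g;M)\ge1+1/(2\varepsilon)$ for every $M$.
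\end{example}
\begin{proof}
At the points $(1,-1-1/\varepsilon)$ and $(-1-1/\varepsilon,1)$, the function $g$ has the value $1$ and the subgradient $s=-\varepsilon(1,1)$. The step \eqref{e:precond} adds the same vector $d$ to both points, and $\scal sd=-1$, i.e., $d_1+d_2=1/\varepsilon$. So $d_i\ge1/(2\varepsilon)$ for some $i$. Start from the point whose $i$th coordinate is $1$.
\end{proof}

\begin{example}[lack of homogeneity]
Let $g(x)=|x_1|+x_2^2$ on $\RR^2$. Then $\Lambda(g;M)=+\infty$ for every $M$.
\end{example}
\begin{proof}
Since $M_{11}>0$, there is $v\in\{(0,2),(1,2)\}$ such that $d=Mv/\scal v{Mv}$ has $d_1\ne0$. For $0<t\le1$, we have $tv\in\partial g(0,t)$, and the corresponding step leads to $y=(0,t)-td$. Hence $g(y)/g(0,t)\ge|d_1|/t\to+\infty$ as $t\downarrow0$.
\end{proof}

\section{The subgradient projector of $x\mapsto|x_1|^p+\cdots+|x_n|^p$}\label{s:lp}

Let $p>1$ with $p\ne2$, and set $f_{p,n}(x)=\sum_{i=1}^n|x_i|^p$ on $\RR^n$. The subgradient projector of $f_{p,n+1}$ restricts to that of $f_{p,n}$ on $\RR^n\times\{0\}$. So the decreasing property passes from higher to lower dimensions. Let $n(p)$ be the supremum of the dimensions in which it holds. In this notation, \cite[Proposition~10.1]{BWWX} gives $n(p)\ge2$. We finish by showing how much larger $n(p)$ can be.

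\begin{theorem}
Let $p>1$ with $p\neq2$.
\begin{enumerate}
\item $2\le n(p)<(4p)^{2p/|p-2|}$.
\item If $n>n(p)$, then $f_{p,n}$ lacks the decreasing property for every inner product on $\RR^n$.
\item $n(p)=2$ for all $p$ sufficiently close to $1$.
\item If $p>2$, then $n(p)>(4p-2)(4p-4)^{p/(p-2)}$.
\item $n(p)/(16p^2)\to1$ as $p\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): The $\ell_p$ norm on $\RR^n$ has distortion $n^{|p-2|/(2p)}$, which is at most $\sqrt2$ when $n=2$. Apply Corollary~\ref{c:decrease}(i) and (ii), and recall from Lemma~\ref{l:H}(v) that $k(p,1)<4p$.

(ii): This follows from Lemma~\ref{l:average}.

(iii): By Lemma~\ref{l:lsc} and Theorem~\ref{t:minimax}, $\liminf_{p\downarrow1}\Lambda(f_{p,3})\ge4/3$.

(iv): By homogeneity, it suffices to consider $x$ with $\max_i|x_i|=1$. The step multiplies $x_i$ by $1-\theta_i$, where
\[
0\le\theta_i=\frac{|x_i|^{p-2}\sum_j|x_j|^p}{p\sum_j|x_j|^{2p-2}}\le\frac{\sum_j|x_j|^p}{p\sum_j|x_j|^{2p-2}};
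\]
these are the multipliers used for $n=2$ in \cite{BWWX}. The value of $f_{p,n}$ does not increase if every $\theta_i\le2$. This holds when $\sum_j\varphi(|x_j|)\le0$, where $\varphi(t)=t^p-2p\,t^{2p-2}$. Now $\varphi(1)=1-2p$, and the maximum of $\varphi$ on $[0,1]$, attained where $t^{p-2}=1/(4p-4)$, equals
\[
\varphi_{\max}=\frac{p-2}{2(p-1)}\,(4p-4)^{-p/(p-2)}.
\]
So the decreasing property holds whenever $(n-1)\varphi_{\max}\le2p-1$. It follows that
\[
n(p)>\frac{2p-1}{\varphi_{\max}}>(4p-2)(4p-4)^{p/(p-2)}.
\]

(v): The upper bound in (i) and the lower bound in (iv) are both $(16+o(1))p^2$.
\end{proof}

\end{document}
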